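# Sharp Distance Exponents for Differential Privacy in Delayed Consensus on Balanced Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the privacy of an agent's initial history improves with its distance from the adversary in the delayed Laplace consensus protocol of Wang, Zong, Wang and Zhang. A passive adversary records, forever, every broadcast made at least $D$ hops from the agent. We assume that the network is balanced and connected at each step by edges of weight bounded below, and that the gain is small relative to the delay. The noise variance still to be injected decays like $t^{-\eta}$ in the cumulative gain $t$. We prove that the worst-case concentrated (Rényi) privacy loss is of order $D^{-\alpha}$ up to logarithmic factors, uniformly in the network size and the delay. The exponent is $1$ on fixed undirected networks, $\max\{1/4,1/2-\eta\}$ on fixed directed networks, and $\max\{0,1/2-\eta\}$ on deterministically switching networks. If the variance decays exponentially instead, the loss on an undirected path stays bounded away from zero at every distance. These results give a provable benefit of letting the privacy noise grow.

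## 1. Introduction

In a consensus protocol, agents exchange their states until they agree. The messages arrive late [2], and they carry information about private initial data. A protocol must therefore tolerate delay and limit what a listener can infer.

Differentially private consensus was introduced with geometrically decaying noise [3, 4], and increasing noise was later shown to be admissible [5]. Wang, Zong, Wang and Zhang [1] extended the latter result to directed networks with delay, where the private datum is an entire initial history. Their guarantee is against an eavesdropper who hears every agent. It assigns the same budget to a neighbor of the protected agent and to a listener a thousand hops away.

Restricted views are the subject of network differential privacy [6]. Cyffers, Even, Bellet and Massoulié [7] proposed that privacy should improve with graph distance. They studied finitely many gossip rounds following one Gaussian perturbation. Distance alone is not enough, since noiseless gossip messages can reveal the inputs of remote agents [8]. For linear algorithms with Gaussian noise, the finite-horizon loss can be computed from a projection [9, 10]. For fixed symmetric weights, [10] also analyzes its growth with the number of rounds.

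To our knowledge, the rate at which privacy improves with distance has not been determined uniformly in the network size and the horizon. Nor is it known how this rate depends on the noise schedule, on edge directions, or on switching. We answer these questions for the protocol of [1], under assumptions (A) and (C1) of Section 2. These require balanced weights, connectivity through edges of weight bounded below, and a gain that is small relative to the delay. The contributions are the following.

- **A distance law for each agent.** Let $\Delta$ be the adjacency radius. Suppose that noise variance is injected at rate $\sigma^2(1+t)^{-1-\eta}$, up to constants, per unit of cumulative gain $t$. Against all broadcasts made at distance at least $D$, the infinite-horizon concentrated privacy loss is at most $C(\Delta/\sigma)^2(\log D)^{3/2}D^{-\alpha}$, with $\alpha$ as follows.

  | Network class | Exponent $\alpha$ |
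  |---|---|
  | fixed undirected | $1$ |
  | fixed directed | $\max\{1/4,\ 1/2-\eta\}$ |
  | switching | $\max\{0,\ 1/2-\eta\}$ |

- **Sharpness.** For $\Delta\le\sigma$, each exponent is attained up to logarithmic factors, for every $\eta>0$ and every delay. One wiretapped agent suffices.

- **Failure of fast schedules.** If the injected variance decays exponentially, the loss on an undirected path does not tend to zero with $D$. This covers constant gains with geometrically decaying noise, and the designs of [1] with gains of order $1/k$.

- **A reason for increasing noise.** Take gains of order $k^{-\beta}$ and noise scales of order $k^\gamma$, with $0<\beta<1$ and $\gamma<\beta-1/2$. The exponent for switching networks is positive exactly when $\gamma>(5\beta-3)/4$. For $\beta\ge3/5$, this forces the noise to grow.

Absorbing a perturbation into later noise is the idea behind privacy amplification by iteration [11]. With a Nash inequality [14], it gives the exponent $1/2-\eta$. The exponents $1/4$ and $1$ require a further step, in which a signed filter transfers the slow part of the perturbation to the early noise of other agents. We localize the remainder by polynomial approximation, as in [15]. The lower bounds use a random walk whose holding times are given by the delayed resolvent.

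Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $e_u$ is a coordinate vector, and $\mathbf 1$ is the vector of ones. Unless stated otherwise, $C$ is a positive constant that depends only on the parameters $a,\eta,B$ defined below. Its value may change from line to line.

## 2. Preliminaries and problem formulation

### 2.1. Graph theory

A *network* on $N\ge2$ agents is a deterministic, public sequence of nonnegative matrices $A(k)=[a_{ij}(k)]$ with zero diagonal. Agent $i$ receives from agent $j$ at time $k$ when $a_{ij}(k)>0$. Put $\kappa_i(k)=\sum_ja_{ij}(k)$, $K(k)=\operatorname{diag}(\kappa_i(k))$ and $L(k)=K(k)-A(k)$. We fix $a\in(0,1/3]$ and always assume the following.

**(A)** For every $k$ and $i$, $\sum_ja_{ij}(k)=\sum_ja_{ji}(k)\le1$. For every $k$, the pairs $\{i,j\}$ with $\max\{a_{ij}(k),a_{ji}(k)\}\ge a$ form a connected graph.

The *switching* class consists of all such networks. The *fixed directed* class consists of those with $A(k)\equiv A$, and the *fixed undirected* class of those for which also $A=A^\top$. Assumption (A) implies $a\le\kappa_i(k)\le1$.

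Let $\operatorname{dist}(u,j)$ be the least number of hops that carry information from $u$ to $j$, using links present at any time. For a protected agent $u$, set
$$S_D=\{j:\operatorname{dist}(u,j)\ge D\}.$$
We assume $S_D\ne\emptyset$, so that $N>D$.

**Lemma 2.1.** *Let $L$ be a Laplacian satisfying (A).*

1. *$\|A\|\le1$, $\|I-L\|\le1$, and $\|Ly\|^2\le2y^\top Ly$ for all $y$.*
2. *If $y$ is a probability vector, then $y^\top Ly\ge\frac a{16}\|y-\mathbf 1/N\|^6$.*
3. *For $s>0$, $\|(I+sL)^{-1}e_u\|^2\le Cs^{-1/2}+1/N$.*

*Proof.* The matrices $A$ and $I-L$ are nonnegative with row and column sums at most one, so they are contractions. Balance gives $2y^\top Ly=\sum_{i,j}a_{ij}(y_i-y_j)^2$. Cauchy–Schwarz in each row then completes item 1.

For item 2, let $m=\|y-\mathbf 1/N\|^2>0$. The largest entry of $y$ is at least $\|y\|^2=1/N+m$, and some entry is at most $1/N$. Fewer than $2/m$ entries exceed $1/N+m/2$. Hence $y$ drops by at least $m/2$ along a path with at most $2/m$ edges in the graph of (A). By Cauchy–Schwarz, $2y^\top Ly\ge am^3/8$.

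For item 3, apply item 2 to $y=e^{-tL}e_u$. This gives $m'\le-am^3/8$, so $m(t)\le2/\sqrt{at}$. Now use $(I+sL)^{-1}=\int_0^\infty e^{-x}e^{-sxL}\,dx$. ∎

### 2.2. Problem formulation

We use the protocol of [1] with delay $d\ge0$:
$$\theta_j(k)=x_j(k-d)+w_j(k),\qquad x_i(k+1)=x_i(k)+c(k)\sum_ja_{ij}(k)\bigl(\theta_j(k)-x_i(k-d)\bigr).\tag{2.1}$$
Here $x_i(k)\in\mathbb R^n$, and all coordinates of all $w_j(k)$ are independent $\mathrm{Lap}(0,b_j(k))$ variables. The sequences $c$ and $b_j$ are deterministic and public. The coordinates decouple, so we write the proofs for $n=1$. Then
$$x(k+1)=x(k)-c(k)L(k)x(k-d)+c(k)A(k)w(k).\tag{2.2}$$

As in [1], two initial histories $H,H'$ are *adjacent at $u$* if they differ only for agent $u$ and $\sum_{r=-d}^0\|x_u(r)-x_u'(r)\|_1\le\Delta$.

**Definition 2.2.** Let $P_H$ be the law of the infinite record $(\theta_j(k):j\in S_D,\ k\ge0)$. With $\mathrm{Ren}_p$ the Rényi divergence of order $p$, the *privacy loss at distance $D$* is
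$$\rho_u(D)=\sup_{H,H'\text{ adjacent at }u}\ \sup_{p>1}\ \frac1p\,\mathrm{Ren}_p(P_H\|P_{H'}).$$

This is zero-concentrated differential privacy [12]. A loss $\rho$ implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differential privacy for all $\delta\in(0,1)$.

The definition also covers any honest-but-curious coalition whose members and their in-neighbors lie in $S_D$, for $D\ge1$. By (2.1), everything such a coalition knows is a function of the record and its own histories.

Let $t_k=\sum_{s=0}^{k-1}c(s)$ be the cumulative gain, with $t_k=0$ for $k\le0$. Condition (C1) below is assumed throughout. The other two are alternative conditions on the noise, required for all $j$ and $k$.

**(C1)** $c(k)>0$, $\sum_kc(k)=\infty$ and $(d+1)\sup_kc(k)\le1/25$.

**(C2)** $\sigma^2(1+t_k)^{-1-\eta}\le c(k)b_j(k)^2\le B\sigma^2(1+t_k)^{-1-\eta}$, where $\eta>0$ and $B\ge1$.

**(C3)** $c(k)b_j(k)^2\le\sigma^2e^{-\nu t_k}$, where $0<\nu\le1$.

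By (C1), any $d+1$ consecutive steps advance $t_k$ by at most $1/25$. We use this without comment to compare sums $\sum_kc(k)f(t_k)$ with integrals.

### 2.3. Fundamental solutions for delayed difference equations

Following [1], let $\Gamma(k,s;\lambda)$ vanish for $k<s$, equal one at $k=s$, and satisfy
$$y(k+1)=y(k)-\lambda c(k)y(k-d),\qquad k\ge s.$$
For $-d\le r\le0$, let $F^r_k(\lambda)$ solve this recursion for $k\ge0$, with history equal to one at time $r$ and zero at other times. Then $F^0_k=\Gamma(k,0;\cdot)$, and
$$F_k^r(\lambda)=-\lambda c(r+d)\Gamma(k,r+d+1;\lambda),\qquad r<0\le k.\tag{2.3}$$

Unlike the estimate in [1], the next bound also applies outside the stability region. We need this for polynomial approximation.

**Lemma 2.3.** *Let $|\lambda|\le3$ and $\mu(\lambda)=\operatorname{Re}\lambda-|\lambda|^2/4$. Then*
$$|\Gamma(k,s;\lambda)|\le2e^{-\mu(\lambda)(t_k-t_s)}\quad(k\ge s),\qquad|F^r_k(\lambda)|\le2e^{-\mu(\lambda)t_k}\quad(k\ge-d).$$

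**Lemma 2.4.** *Let $0\le\lambda\le2$ and $k'\ge k\ge s\ge0$.*

1. *$\Gamma(k,s;\lambda)>0$, and $e^{-3\lambda(t_{k'}-t_k)}\le\Gamma(k',s;\lambda)/\Gamma(k,s;\lambda)\le1$.*
2. *If $\lambda<\lambda'\le2$, then $\Gamma(k,s;\lambda')/\Gamma(k,s;\lambda)$ is at most one and tends to zero as $k\to\infty$.*
3. *There is a number $\psi_\lambda(s)\le2/\Gamma(s,0;\lambda)$, independent of $k$, such that*
$$0\le\psi_\lambda(s)\Gamma(k,0;\lambda)-\Gamma(k,s;\lambda)\le e^{-(t_k-t_s)}.$$

Lemma 2.4 is a quantitative form of classical facts about small delays [18, 19]. The two lemmas are proved in Appendices A and B.

## 3. Consensus

For fixed networks, consensus follows from [1]. We need an estimate that is independent of $N$ and allows switching. Let $\Phi(k,s)$ be the matrix solution of (2.2) without noise, with $\Phi(s,s)=I$ and $\Phi(k,s)=0$ for $k<s$.

**Theorem 3.1.** *Under (A) and (C1), $\Phi(k,s)e_j$ is a probability vector for $k\ge s$, and*
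$$\|\Phi(k,s)e_j-\mathbf 1/N\|^2\le C(1+t_k-t_s)^{-1/2}.$$

*Proof.* Put $y(k)=\Phi(k,s)e_j$. Its $i$th entry solves a scalar delayed equation with gain $\kappa_i(k)c(k)$ and input $c(k)(A(k)y(k-d))_i$. That gain satisfies (C1), so its resolvent is positive by Lemma 2.4. Induction gives $y(k)\ge0$, and balance gives $\mathbf 1^\top y(k)=1$.

Write $m_k=\|y(k)-\mathbf 1/N\|^2$, $f_k=L(k)y(k-d)$ and $E_k=y(k-d)^\top f_k$. For $k\ge s+d$ we have $y(k)=y(k-d)-\sum_{l=k-d}^{k-1}c(l)f_l$. Since $\|f_l\|^2\le2E_l$,
$$\begin{aligned}m_{k+1}-m_k&=-2c(k)E_k+2c(k)\sum_{l=k-d}^{k-1}c(l)f_l^\top f_k+c(k)^2\|f_k\|^2\\&\le-\Bigl(2-\frac2{25}\Bigr)c(k)E_k+2c(k)\sum_{l=k-d}^{k-1}c(l)E_l.\end{aligned}$$
Hence the Lyapunov–Krasovskii functional
$$V_k=m_k+2\sum_{l=k-d}^{k-1}(t_{l+d+1}-t_k)c(l)E_l$$
satisfies $V_{k+1}\le V_k-c(k)E_k$ and $V_{s+d}\le1$.

Suppose $V_{k_0}\le v\le1$ for some $k_0\ge s+d$. Then $\sum_{l\ge k_0}c(l)E_l\le v$, so $V_k\le m_k+2v/25$ for $k\ge k_0+d$. If $k\ge k_0+2d$ and $V_k>v/2$, then $m_{k-d}\ge v/4$, and Lemma 2.1 gives $E_k\ge av^3/1024$. Thus $V$ falls to $v/2$ within cumulative gain $1+1024/(av^2)$. Summing over $v=1,1/2,1/4,\dots$ proves the estimate. ∎

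**Corollary 3.2.** *Under (A), (C1) and (C2), all agents converge in mean square to a common limit $x^\star$. Its mean is $\bar x(0)=N^{-1}\sum_ix_i(0)$, and*
$$\mathbb E\|x^\star-\bar x(0)\|^2\le\frac{2nB\sigma^2}{N}\Bigl(\frac1\eta+\frac1{25}\Bigr).$$

*Proof.* Variation of constants gives
$$x(k)=\Phi(k,0)x(0)-\sum_{r=-d}^{-1}c(r+d)\Phi(k,r+d+1)L(r+d)x(r)+\sum_{s<k}\Phi(k,s+1)c(s)A(s)w(s).$$
The matrices $\Phi(k,s)$ are bounded and tend to $\mathbf 1\mathbf 1^\top/N$. By (C2), $\sum_sc(s)^2b_j(s)^2\le B\sigma^2(1/\eta+1/25)$. Dominated convergence gives the limit
$$x^\star=\bar x(0)+N^{-1}\sum_{s,j}\kappa_j(s)c(s)w_j(s),$$
and the variance bound follows. ∎

## 4. Privacy analysis

### 4.1. Upper bounds

We look for a small change of the noise that makes a change of history invisible on $S_D$.

**Lemma 4.1.** *Assume (A), (C1) and (C2). Let $D\ge2$, $T\ge2$ and $g\in\mathbb R^N$. Let $Y^r$ solve (2.2) without noise, with history $g$ at time $r$ and zero at other times. Put*
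$$E_1=\max_r\sup_{t_k\ge T/2}\|Y^r(k)\|,\qquad E_2=\max_r\sup_{k\ge-d,\ t_k\le2T}\bigl\|Y^r(k)|_{S_{D-1}}\bigr\|.$$
*Then*
$$\rho_u(D)\le C\frac{\Delta^2}{\sigma^2}\Bigl(\|e_u-g\|^2+T^\eta E_1^2+T^{2+\eta}E_2^2\Bigr).$$

*Proof.* First consider a unit change of $x_u(r)$, and write $Y=Y^r$. Let $\Pi$ set the coordinates in $S_D$ to zero. Define
$$\chi_k=\min\{1,(2-t_k/T)_+\},\qquad y(k)=\chi_k\Pi Y(k),$$
and define $v$ by $c(k)v(k)=y(k+1)-y(k)+c(k)L(k)y(k-d)$. Let $z$ have history $\Pi(g-e_u)$ at time $r$ and zero at other times, and let it solve
$$z(k+1)=z(k)-c(k)K(k)z(k-d)+c(k)v(k).$$
Then $e=y-z$ has history $e_u$ at time $r$ and zero otherwise, and it satisfies
$$e(k+1)=e(k)-c(k)L(k)e(k-d)+c(k)A(k)z(k-d).$$
Thus, if we make the unit change of history and add $z(k-d)$ to $w(k)$, the states change by $e$. The broadcasts change by $e(k-d)+z(k-d)=y(k-d)$, which vanishes on $S_D$.

We now estimate this noise shift. With $L=L(k)$,
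$$v(k)=\frac{\chi_{k+1}-\chi_k}{c(k)}\Pi Y(k+1)+(\chi_{k-d}-\chi_k)\Pi LY(k-d)+\chi_{k-d}(L\Pi-\Pi L)Y(k-d).$$
The matrix $L\Pi-\Pi L$ has norm at most four and reads only coordinates in $S_{D-1}$. Hence $v(k)=0$ for $t_k>2T+1$, and always $\|v(k)\|\le2E_1/T+4E_2$.

Apply Lemma 2.3 to each coordinate of $z$, with $\lambda=1$ and gain $\kappa_i(k)c(k)$. Variation of constants and Cauchy–Schwarz give
$$\|z(k)\|^2\le Ce^{-at_k}\|e_u-g\|^2+C\sum_{s<k}e^{-a(t_k-t_s)/2}c(s)\|v(s)\|^2.$$
By (C2), $b_j(k)^{-2}\le\sigma^{-2}c(k)(1+t_k)^{1+\eta}$. Exchanging the order of summation yields
$$\begin{aligned}\sum_{k,j}\frac{z_j(k-d)^2}{b_j(k)^2}&\le\frac C{\sigma^2}\Bigl(\|e_u-g\|^2+\sum_sc(s)(1+t_s)^{1+\eta}\|v(s)\|^2\Bigr)\\&\le\frac C{\sigma^2}\Bigl(\|e_u-g\|^2+T^\eta E_1^2+T^{2+\eta}E_2^2\Bigr).\end{aligned}$$
A general adjacent change, in any dimension $n$, is a combination of unit changes with total absolute coefficient at most $\Delta$. By the triangle inequality, its noise shift obeys the same bound multiplied by $\Delta^2$.

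Shifting a $\mathrm{Lap}(0,b)$ variable by $z$ changes its log-density by at most $|z|/b$. The Rényi divergence of order $p$ is therefore at most $pz^2/(2b^2)$ [12]. Rényi divergence is additive over countable products and does not increase under measurable maps [13]. This proves the lemma. ∎

**Theorem 4.2.** *Assume (A), (C1) and (C2). For every agent $u$ and every $D\ge2$,*
$$\rho_u(D)\le C\frac{\Delta^2}{\sigma^2}\times\begin{cases}\min\{1,D^{\eta-1/2}\}&\text{on every network},\\(\log D)^{3/4}D^{-1/4}&\text{on every fixed network},\\(\log D)^{3/2}D^{-1}&\text{on every fixed undirected network}.\end{cases}$$
*The constant does not depend on $N$, $n$ or $d$.*

*Proof.* Taking $g=0$ in Lemma 4.1 gives $\rho_u(D)\le C\Delta^2/\sigma^2$. We may therefore assume that $D$ is large.

*Step 1: arbitrary networks.* Take $g=e_u$ and $T=D/10$. For $k\ge0$, $Y^r(k)$ is either $\Phi(k,0)e_u$ or $-c(r+d)\Phi(k,r+d+1)L(r+d)e_u$. Since $\|L(r+d)e_u\|_1\le2$ and $N>D$, Theorem 3.1 gives $E_1^2\le CD^{-1/2}$.

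Let $\Lambda=\operatorname{diag}(2^{\operatorname{dist}(u,j)})$. The entries of $\Lambda A(k)\Lambda^{-1}$ are at most those of $2A(k)$, so $\|\Lambda L(k)\Lambda^{-1}\|\le3$. Induction gives $\|\Lambda Y^r(k)\|\le e^{3t_k}$. Hence $E_2\le2^{1-D}e^{6T}\le2e^{-0.09D}$, and Lemma 4.1 gives the first bound.

*Step 2: a filter for fixed networks.* Let $M=\lceil(\eta+4)\log D\rceil$. For $\tau\ge1$, to be chosen below, put
$$q(\lambda)=\Bigl(\frac{\tau\lambda}{1+\tau\lambda}\Bigr)^M,\qquad g=q(L)e_u.$$
Then $Y^r(k)=(F^r_kq)(L)e_u$. Note that $|q|\le1$ on the half-plane $\operatorname{Re}\lambda\ge-1/(2\tau)$.

Let $\Omega=\{|\lambda-1|\le1\}$. Since $I-L$ is a contraction, von Neumann's inequality [16] gives $\|f(L)\|\le\sup_\Omega|f|$ for every $f$ holomorphic near $\Omega$. On $\Omega$ we have $|1-q|\le\min\{2,M/|1+\tau\lambda|\}$, so $|(1-q)(1+\tau\lambda/M)|\le3$. Lemma 2.1 now gives
$$\|e_u-g\|^2\le9\|(I+\tau L/M)^{-1}e_u\|^2\le C(M/\tau)^{1/2}+9/D.\tag{4.1}$$

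On $\Omega$ we also have $|\lambda|^2\le2\operatorname{Re}\lambda$. By Lemma 2.3,
$$|F^r_kq|\le2e^{-T\operatorname{Re}\lambda/4}\min\{1,\tau|\lambda|\}^M\qquad(\lambda\in\Omega,\ t_k\ge T/2).\tag{4.2}$$
In the variable $z=1-\lambda$, one has $-\mu=(|z|^2+2\operatorname{Re}z-3)/4$. Thus, for $0<\delta\le1/(2\tau)$,
$$|F^r_kq|\le2e^{5\delta T/2}\qquad(|z|\le1+\delta,\ t_k\le2T).\tag{4.3}$$

If $f$ is a polynomial of degree at most $D-2$, then $f(L)e_u$ vanishes on $S_{D-1}$. So $E_2$ is bounded by the error of approximating $F^r_kq$ by such polynomials. In both remaining cases we choose $T\le D^2$ and obtain $E_1,E_2\le CDe^{-M}$. The last two terms in Lemma 4.1 are then at most $CD^{-2}$, and only (4.1) matters.

*Step 3: fixed directed networks.* Take $T=D/10$, $\tau=\sqrt{T/(60M)}$ and $\delta=1/(2\tau)$. If $\tau|\lambda|\le1/e$, the right side of (4.2) is at most $2e^{-M}$. Otherwise it is at most $2e^{-T/(8e^2\tau^2)}\le2e^{-M}$. Hence $E_1\le2e^{-M}$.

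By (4.3) and Cauchy's estimates, truncating the Taylor series in $z$ at degree $D-2$ gives
$$E_2\le2e^{\delta D/4}\sum_{j\ge D-1}(1+\delta)^{-j}\le\frac8\delta e^{-0.4\delta D}.$$
Since $\delta D$ is of order $\sqrt{D\log D}$, this is at most $Ce^{-M}$. The second bound follows from (4.1).

*Step 4: fixed undirected networks.* By the spectral theorem, suprema over $\Omega$ may now be replaced by suprema over $[0,2]$. Take $T=D^2/(10M)$ and $\tau=D^2/(110M^2)$. Since $T/(4e\tau)\ge M$, splitting (4.2) at $\tau\lambda=1/e$ again gives $E_1\le2e^{-M}$.

Put $\vartheta=2M/D$. The ellipse with foci $\pm1$ and semiaxis sum $e^\vartheta$ lies in $|z|\le1+\vartheta^2$, and $\vartheta^2\le1/(2\tau)$. By (4.3), $|F^r_kq|\le2e^M$ inside this ellipse. A holomorphic function bounded by $G$ there has a polynomial approximation of degree $m$ on $[-1,1]$ with error at most $2Ge^{-m\vartheta}/(e^\vartheta-1)$ [17, Theorem 8.2]. Therefore
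$$E_2\le4\vartheta^{-1}e^{M-\vartheta(D-2)}\le CDe^{-M}.$$
The third bound follows from (4.1). ∎

### 4.2. Matching lower bounds

Suppose that the mean of a statistic of the record differs by $m$ under two adjacent histories, and that its variance is $V$ under each. By Cauchy–Schwarz, the $\chi^2$ divergence of the two records is at least $m^2/V$. Since $\mathrm{Ren}_2=\log(1+\chi^2)$,
$$\rho_u(D)\ge\tfrac12\log(1+m^2/V).\tag{4.4}$$

We construct statistics from a Markov chain on pairs $(k,j)$, for networks whose degrees $\kappa_j$ do not depend on time. From $(k,j)$, the chain first chooses an agent $i$ with probability $a_{ij}(k)/\kappa_j$. It then moves to $(k',i)$, where $k'>k$ has probability
$$\kappa_ic(k')\Gamma(k'-d,k+1;\kappa_i)=\Gamma(k',k+1;\kappa_i)-\Gamma(k'+1,k+1;\kappa_i).$$
These are probability distributions by balance and Lemmas 2.3 and 2.4.

Measure time by the shifted clock $\hat t_k=t_{k+d+1}$, and call $\hat t_{k'}-\hat t_k$ the *holding time* at $i$. Since $\mathbb P(k'>l)=\Gamma(l+1,k+1;\kappa_i)$ for $l\ge k$,
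$$\mathbb E(\hat t_{k'}-\hat t_k)=\sum_{l\ge k}c(l+d+1)\Gamma(l+1,k+1;\kappa_i)=\frac1{\kappa_i},\qquad\mathbb P(\hat t_{k'}-\hat t_k>y)\le3e^{-\kappa_iy/2}.\tag{4.5}$$
The sum telescopes, and the tail bound follows from Lemma 2.3. Thus the delay does not affect the mean holding time. The *initial chain* is the chain that begins with a holding period at $u$ from $k=-1$.

**Lemma 4.3.** *Assume (A), (C1) and time-independent degrees. Let $J$ be a bounded interval. Let $\varphi(k,j)$ be the probability that the chain from $(k,j)$ first visits $S_D$ at a clock value in $J$. Let $\varphi_0$ be this probability for the initial chain. Then (4.4) holds with*
$$m=\Delta\varphi_0,\qquad V\le2\sum_{k,j}c(k)^2b_j(k)^2\varphi(k,j)^2.$$

*Proof.* Define
$$\xi_i(k')=\theta_i(k')-\sum_k\Gamma(k'-d,k+1;\kappa_i)c(k)\sum_ja_{ij}(k)\theta_j(k).$$
Variation of constants in (2.1) shows that $\xi_i(k')=w_i(k')+\sum_rF^r_{k'-d}(\kappa_i)x_i(r)$. Consider the finite sum $\sum_{k,j}\kappa_jc(k)\varphi(k,j)\xi_j(k)$.

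The coefficient of $\theta_j(k)$ in this sum is $\kappa_jc(k)(\varphi-\mathcal P\varphi)(k,j)$, where $\mathcal P$ is the transition operator. It vanishes for $j\notin S_D$, so the sum is a statistic of the record. Its variance obeys the stated bound. Increasing $x_u(0)$ by $\Delta$ changes its mean by
$$\Delta\sum_k\kappa_uc(k)\Gamma(k-d,0;\kappa_u)\varphi(k,u)=\Delta\varphi_0.\qquad∎$$

**Theorem 4.4.** *Assume (C1), (C2) and $\Delta\le\sigma$. Let $\alpha$ be $1$, $\max\{1/4,1/2-\eta\}$ or $\max\{0,1/2-\eta\}$ for the fixed undirected, fixed directed or switching class, respectively. For every $D\ge2$, each class contains a network with $D+1$ agents in which $S_D$ is a single agent and*
$$\rho_u(D)\ge\frac{\Delta^2}{C\sigma^2}\,(\log D)^{-3/2}D^{-\alpha}.$$

*Proof.* Label the agents $0,\dots,D$ and take $u=0$. In each example $S_D=\{D\}$. By Lemma 4.3, it suffices to obtain $\varphi_0\ge1/2$ and $V\le C\sigma^2(\log D)^{3/2}D^\alpha$.

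*Step 1: fixed undirected networks.* Take the path with all weights $1/3$ and a long interval $J=[0,R]$. Then $\varphi_0\ge1/2$, and $\varphi\le1$ gives $V\le C\sigma^2D$. This example also settles bounded $D$ in the other two classes, so from now on $D$ is large.

*Step 2: fixed directed networks.* We use a path with gradually increasing drift. Put $\epsilon_x=((x+1)/D)^{1/3}$ for $-1\le x<D$. For $0\le x<D$, set
$$a_{x+1,x}=\frac{1+\epsilon_x}3,\qquad a_{x,x+1}=\frac13,$$
and add $(\epsilon_x-\epsilon_{x-1})/3$ to $a_{x,D}$. The incoming and outgoing weights both sum to $(1+\epsilon_0)/3$ at agent $0$, to $(2+\epsilon_x)/3$ at an interior agent $x$, and to $2/3$ at agent $D$. Thus (A) holds.

Define $h(0)=0$ and $h(x+1)=h(x)+h'_x$, where $h'_{-1}=0$ and $(1+\epsilon_x)h'_x-h'_{x-1}=3$. A jump from $x<D$ then increases $h$ by $1/\kappa_x$ on average. Solving the recursion gives
$$h'_x=3\sum_{l=1}^{x+1}\prod_{y=x-l+1}^x(1+\epsilon_y)^{-1}.$$
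The average of $\epsilon_y$ in each product is at least $3\epsilon_x/4$, so the product is at most $e^{-3l\epsilon_x/8}$. Hence $h'_x\le8/\epsilon_x$ and $h(D)\le12D$.

If $x+1\ge D^{1/4}$, then $(x+1)\epsilon_x\ge1$, and
$$h'_x\ge\frac3{\epsilon_x}\bigl(1-(1+\epsilon_x)^{-x-1}\bigr)\ge\frac1{\epsilon_x}.$$
For $2D^{1/4}\le x<D$, summation gives $h(x)\ge(x+1)/(4\epsilon_x)=D\epsilon_x^2/4$. Consequently,
$$h'_x\ge\tfrac12\sqrt{D/h(x)}.\tag{4.6}$$

Start the chain at $(k,x)$, and let $Z$ be its clock value on first visiting $D$. Then
$$Z-\hat t_k-h(D)+h(x)=M_1-M_2+1/\kappa_D-1/\kappa_x,$$
where the stopped martingales $M_1$ and $M_2$ sum the centered holding times and the centered increments of $h$, respectively.

From $y<D$, the chain steps right with probability at least $(1+\epsilon_y)/3$. By the gambler's ruin formula, it then reaches $D$ before $y$ with probability at least $\epsilon_y/(1+\epsilon_y)$. The expected number of visits to $y$ is therefore at most $3/\epsilon_y$. Each visit contributes at most $C\epsilon_y^{-2}$ to the conditional variances of $M_1$ and $M_2$. It follows that
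$$\mathbb E\bigl(Z-\hat t_k-h(D)+h(x)\bigr)^2\le C\sum_{y=0}^{D-1}\epsilon_y^{-3}\le CD\log D.$$
The same bound holds for $\mathbb E(Z-h(D))^2$ under the initial chain.

Take $J=[h(D)-R,h(D)+R]$, where $R$ is a large constant multiple of $\sqrt{D\log D}$. Chebyshev's inequality gives $\varphi_0\ge1/2$ and
$$\varphi(k,x)\le\min\{1,\,4R^2/(\hat t_k-h(x))^2\}.$$
Let $y\ge R$. By (4.6), the number of values $h(x)$ in an interval of length $R$ contained in $(-\infty,y]$ is at most
$$2D^{1/4}+2+2R\sqrt{y/D}\le C\sqrt{y\log D}.$$
Summing over such intervals around $\hat t_k$ gives
$$\sum_x\varphi(k,x)^2\le C\sum_{i\ge0}\frac{\sqrt{(\hat t_k+(i+1)R)\log D}}{(1+i)^4}\le C\sqrt{(t_k+R)\log D}.\tag{4.7}$$
Also $\varphi(k,\cdot)=0$ for $t_k>CD$. Therefore
$$V\le C\sigma^2\sqrt{\log D}\int_0^{CD}\frac{\sqrt R+\sqrt t}{(1+t)^{1+\eta}}\,dt\le C\sigma^2(\log D)^{3/4}D^{\max\{1/4,\,1/2-\eta\}}.$$

*Step 3: switching networks.* For $1\le\ell<D$, let $A^{(\ell)}$ have the following nonzero entries:

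- $a_{x+1,x}=1/3$ for $0\le x<\ell$, and $a_{x-1,x}=1/3$ for $1\le x<\ell$;
- $a_{x+1,x}=2/3$ for $\ell\le x<D$;
- $a_{\ell-1,D}=a_{\ell,D}=1/3$.

Each $A^{(\ell)}$ satisfies (A), with $\kappa_0=1/3$ and all other degrees $2/3$. Below $\ell$ the chain is a reflected simple random walk. From $\ell$ onward it moves only to the right.

With a large constant $K_0$, put $\bar\ell(t)=\lceil K_0\sqrt{(t+\log D)\log D}\,\rceil$. Use $A(k)=A^{(\bar\ell(\hat t_k))}$ while $\hat t_k\le D$, and $A(k)=A^{(1)}$ afterwards.

By (4.5), the centered holding times have conditional moment generating functions at most $e^{Cs^2}$ for $|s|\le1/12$. Apply the Chernoff bound and a union bound. With probability at least $1-1/D$, for all $m\le3D$, the sum of the first $m$ centered holding times has modulus at most $C\sqrt{(m+\log D)\log D}$. Call this event $G$. On $G$, the first $m$ steps take clock time between $m-C\log D$ and $4m+C\log D$.

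Consider the initial chain. With probability at least $1-1/D$, a reflected simple random walk is at most $3\sqrt{m\log D}$ after $m$ steps, for all $m\le3D$. On this event and $G$, the chain stays below $\bar\ell$ until the clock passes $D$, provided $K_0$ is large. At that moment, both its position and the overshoot of the clock are $O(\sqrt{D\log D})$.

The chain then moves right with mean holding time $3/2$. It visits agent $D$ at clock value $5D/2+O(\sqrt{D\log D})$. Hence $\varphi_0\ge1/2$ for $J=[5D/2-R,5D/2+R]$, where $R$ is a large constant multiple of $\sqrt{D\log D}$.

Now start at $(k,x)$ and write $t=\hat t_k$. On $G$, the boundary after $m$ steps is at most
$$\bar\ell(t+4m+C\log D)\le\bar\ell(t)+m+C'\log D.$$
If $x\ge\bar\ell(t)+C'\log D$, induction shows that the chain always moves right. It visits $D$ at clock value $t+3(D-x)/2+O(R)$. This lies in $J$ only if $|t-D-3x/2|\le CR$.

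No $x\ge0$ meets that condition when $t<D/2$. When $t\ge D/2$, at most $CR\le C\sqrt{t\log D}$ values do. For all other $x\ge\bar\ell(t)+C'\log D$ we have $\varphi(k,x)\le1/D$. Thus
$$\sum_x\varphi(k,x)^2\le C\bigl(\log D+\sqrt{t_k\log D}\bigr).$$
Since $\varphi(k,\cdot)=0$ for $t_k>3D$, summation using (C2) gives $V\le C\sigma^2(\log D)^{3/2}D^{\max\{0,\,1/2-\eta\}}$. ∎

**Remark 4.5.** Step 2 explains the exponent $1/4$. A directed route of $D$ hops blurs arrival times by only about $\sqrt D$. In that time, diffusion near $u$ mixes its value with only about $D^{1/4}$ others.

The bound (4.7) does not use (C2). For any noise schedule with $\sum_kc(k)^2\max_jb_j(k)^2\le\sigma^2$, it gives $V\le C\sigma^2\sqrt{D\log D}$. No such schedule can therefore improve on the exponent $1/2$ for directed networks.

### 4.3. Exponentially decaying variance

**Theorem 4.6.** *Assume (C1), (C3) and $\Delta\le\sigma$. On the undirected path $0,\dots,D$ with weights $1/3$,*
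$$\rho_0(D)\ge c_\nu\Delta^2/\sigma^2\qquad\text{for every }D\ge1,$$
*where $c_\nu>0$ depends only on $\nu$.*

*Proof.* In this proof, $C$ depends only on $\nu$. Put $N=D+1$. The Laplacian has simple eigenvalues $\lambda_l=\frac23(1-\cos(\pi l/N))$, for $0\le l<N$. Its orthonormal eigenvectors are $f_l(j)\propto\cos(\pi l(j+\frac12)/N)$. We have $f_l(D)\ne0$, and $f_l(0)^2\ge1/N$ for $l\le N/2$.

Call $l$ *slow* if $\lambda_l\le\nu/12$. Every $l\le N\sqrt\nu/(2\pi)$ is slow, so
$$P:=\sum_{l\text{ slow}}f_l(0)^2\ge\sqrt\nu/(2\pi).$$

Let the history vanish except for $x_0(0)=\zeta$. To track the coefficient of $\zeta$, take it to be a standard normal variable independent of the noise. Write $\gamma_l(k)=\Gamma(k,0;\lambda_l)$. The modes $y_l(k)=f_l^\top x(k)$ satisfy
$$y_l(k)=\gamma_l(k)f_l(0)\zeta+\sum_{s<k}\Gamma(k,s+1;\lambda_l)c(s)f_l^\top Aw(s).$$
For slow $l$, define
$$Z_l=f_l(0)\zeta+\sum_{s\ge0}\psi_{\lambda_l}(s+1)c(s)f_l^\top Aw(s).$$
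By Lemma 2.4, $\gamma_l(k)\ge e^{-\nu t_k/4}$ and $\psi_{\lambda_l}(s)\le2e^{\nu t_s/4}$. The series therefore converges in $L^2$ by (C3). The same lemma gives
$$\begin{aligned}\mathbb E|y_l(k)-\gamma_l(k)Z_l|^2&\le C\sigma^2\sum_{s<k}c(s)e^{-2(t_k-t_s)-\nu t_s}+C\sigma^2\sum_{s\ge k}c(s)e^{\nu(t_s-t_k)/2-\nu t_s}\\&\le C\sigma^2e^{-\nu t_k}.\end{aligned}\tag{4.8}$$
For $j>l$, the ratio $\Gamma(k,s;\lambda_j)/\gamma_l(k)$ is at most $\psi_{\lambda_l}(s)$ and tends to zero. Hence $y_j(k)/\gamma_l(k)\to0$ in $L^2$.

Fix a slow $l$. Average the quantities
$$\frac1{\gamma_l(k-d)}\Bigl(\theta_D(k)-\sum_{j<l}f_j(D)\gamma_j(k-d)Z_j\Bigr)$$
over $T\le t_k\le T+1$, with weights proportional to $c(k)$. The terms $w_D(k)$ contribute variance at most $C\sigma^2e^{-\nu T/2}$. By (4.8) and the preceding limit, the average tends to $f_l(D)Z_l$ in $L^2$ as $T\to\infty$. By induction on $l$, every slow $Z_l$ is an $L^2$ limit of finite linear statistics of the record.

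So is $\sum_{l\text{ slow}}f_l(0)Z_l$. Its coefficient of $\zeta$ is $P$. By orthonormality and $\|A\|\le1$, its noise variance is at most $C\sigma^2P$. The coefficients and noise variances of the approximating statistics converge to those of the limit. Apply (4.4) to these statistics, with the deterministic values $\zeta=0$ and $\zeta=\Delta$. In the limit,
$$\rho_0(D)\ge\tfrac12\log\bigl(1+\Delta^2P/(C\sigma^2)\bigr).\qquad∎$$

**Remark 4.7.** The pure privacy budget does not tend to zero with distance, even under (C2). To see this, let $n=1$. Averages of one recorded broadcast over $T\le t_k\le T+1$, weighted by $c(k)$, converge in mean square to $x^\star$. An adjacent change can shift $x^\star$ by $\Delta/N$. Pure $\varepsilon$-privacy would thus force
$$\mathbb P(x^\star-\mathbb Ex^\star>i\Delta/N)\ge e^{-i\varepsilon}/2\qquad\text{for all integers }i\ge0.$$
But $x^\star$ has exponential moments of every order below $N/s$, where $s=\sup_{k,j}c(k)b_j(k)$. Hence $\varepsilon\ge\Delta/s$ for every $D$. This is why Definition 2.2 uses Rényi divergences.

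**Corollary 4.8.** *Assume (A), (C1) and (C2), and let $\alpha$ be the exponent of the network class. Given $D\ge2$ and $\rho^\star>0$, one can choose $\sigma$ so that $\rho_u(D)\le\rho^\star$ for every $u$, while the agents reach mean square consensus with*
$$\mathbb E\|x^\star-\bar x(0)\|^2\le C\,\frac{n\Delta^2(\log D)^{3/2}}{N\rho^\star D^\alpha}.$$

*Proof.* Take $\sigma^2=C\Delta^2(\log D)^{3/2}D^{-\alpha}/\rho^\star$ in Theorem 4.2 and Corollary 3.2. ∎

## 5. Example

We evaluate the exponents for the power-law design of [1]. Let $0<\beta<1$, $\gamma<\beta-1/2$ and $k_0=25(d+1)$. Set
$$c(k)=\frac{1-\beta}{k_0}\Bigl(1+\frac k{k_0}\Bigr)^{-\beta},\qquad b_j(k)^2=\frac{\sigma^2k_0}{1-\beta}\Bigl(1+\frac k{k_0}\Bigr)^{2\gamma}.$$
Condition (C1) holds. The ratio of $1+t_k$ to $(1+k/k_0)^{1-\beta}$ lies in $[1,26/25]$. Hence (C2) holds for every delay, with
$$\eta=\frac{2\beta-2\gamma-1}{1-\beta},\qquad B=(26/25)^{1+\eta}.$$
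The switching exponent is positive exactly when $\gamma>(5\beta-3)/4$. The fixed directed exponent exceeds $1/4$ exactly when $\gamma>(9\beta-5)/8$. For $\beta=4/5$ the values are as follows.

| Noise growth $\gamma$ | $\eta$ | Fixed undirected | Fixed directed | Switching |
|---|---|---|---|---|
| $0$ | $3$ | $1$ | $0.25$ | $0$ |
| $0.26$ | $0.4$ | $1$ | $0.25$ | $0.1$ |
| $0.29$ | $0.1$ | $1$ | $0.4$ | $0.4$ |

The endpoint $\beta=1$ behaves differently. Suppose that $c(k)=a_1/(k+a_2)$ satisfies (C1) and that $b_j(k)$ is of order $k^\gamma$ with $\gamma<1/2$. Then $t_k=a_1\log(k+1)+O(1)$, so (C3) holds with $\nu=\min\{1,(1-2\gamma)/a_1\}$ and a sufficiently large $\sigma$. By Theorem 4.6, the loss on a path stays bounded away from zero at all distances.

## 6. Conclusion

Under (A), (C1) and (C2), we determined the worst-case exponent with which an agent's concentrated privacy loss decays in its distance from a passive adversary. The exponent is independent of the delay. It depends on the direction and switching of the links, and on how slowly the injected noise dies out. With exponentially decaying variance, the loss need not decay at all.

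Several questions remain. The upper and lower bounds differ by logarithmic factors. The fixed directed example has one agent with many light outgoing edges, and we have not determined the exponent when such edges are forbidden. Unbalanced networks, unequal delays and active adversaries are not covered.

## Appendix A. Proof of Lemma 2.3

Write $y(k)=\Gamma(k,s;\lambda)$ and $\omega_k=y(k+1)/y(k)$. Then $\omega_k=1$ for $s\le k<s+d$. For $k\ge s+d$,
$$\omega_k=1-\lambda c(k)Q_k,\qquad Q_k=\prod_{j=k-d}^{k-1}\omega_j^{-1}.\tag{A.1}$$
We show by induction that $|\omega_k-1|\le2|\lambda|c(k)\le6/25$. This also shows that $y(k)\ne0$ for $k\ge s$. If the bound holds for $j<k$, then $|\omega_j^{-1}-1|\le3|\lambda|c(j)$ for those $j$. Hence
$$|Q_k-1|\le e^{3|\lambda|/25}-1\le0.15|\lambda|.$$
In particular $|Q_k|\le2$, which closes the induction. It follows that, for $k\ge s+d$,
$$|\omega_k|^2\le1-2c(k)\operatorname{Re}\lambda+0.3\,c(k)|\lambda|^2+4c(k)^2|\lambda|^2\le e^{-2c(k)\mu(\lambda)}.$$
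Multiply these inequalities. Since $\mu\le1$, the first $d$ steps cost a factor at most $e^{1/25}<2$. This proves the bound on $\Gamma$. The bound on $F^r_k$ follows from (2.3) and $|\lambda|c(r+d)\le3/25$. ∎

## Appendix B. Proof of Lemma 2.4

For $0\le\lambda\le2$, the ratios $\omega_k$ of Appendix A are real and positive. By (A.1), they satisfy $e^{-3\lambda c(k)}\le1-2\lambda c(k)\le\omega_k\le1$. This proves item 1.

For $\lambda'>\lambda$, induction in (A.1) gives $Q_k(\lambda')\ge Q_k(\lambda)\ge1$ and
$$\omega_k(\lambda')\le\omega_k(\lambda)-(\lambda'-\lambda)c(k),\qquad k\ge s+d.$$
Item 2 follows because $\sum_kc(k)=\infty$.

For item 3, put $\gamma(k)=\Gamma(k,0;\lambda)$. Let $q(k)=\Gamma(k,s;\lambda)/\gamma(k)$ for $k\ge s$, and $q(k)=0$ for $k<s$. The two recursions give
$$q(k+1)-q(k)=\lambda c(k)\frac{\gamma(k-d)}{\gamma(k+1)}\bigl(q(k)-q(k-d)\bigr),\qquad k\ge s.$$
If $d=0$, then $q$ is constant for $k\ge s$, and we take $\psi_\lambda(s)=q(s)$.

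Otherwise, the coefficient on the right lies in $[0,4c(k)]$ by item 1, so $q$ is nondecreasing. The block increments $I_m=q(s+md)-q(s+(m-1)d)$ satisfy $I_0=q(s)$ and $I_{m+1}\le\frac4{25}(I_m+I_{m+1})$. Thus $I_{m+1}\le I_m/5$, and $q$ increases to a limit $\psi_\lambda(s)\le2q(s)=2/\gamma(s)$.

For $s+md\le k<s+(m+1)d$, we have $t_k-t_s\le(m+1)/25$. Therefore
$$0\le\psi_\lambda(s)-q(k)\le\tfrac14\,5^{-m}q(s)\le q(s)e^{-(t_k-t_s)}.$$
Multiplying by $\gamma(k)\le\gamma(s)$ proves item 3. ∎

## References

[1] M.-Y. Wang, X. Zong, J. Wang and J.-F. Zhang, *Differentially private consensus for time-delay multi-agent systems*, arXiv:2606.15135, 2026.

[2] R. Olfati-Saber and R. M. Murray, *Consensus problems in networks of agents with switching topology and time-delays*, IEEE Trans. Automat. Control, 49 (2004).

[3] Z. Huang, S. Mitra and G. Dullerud, *Differentially private iterative synchronous consensus*, ACM Workshop on Privacy in the Electronic Society, 2012.

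[4] E. Nozari, P. Tallapragada and J. Cortés, *Differentially private average consensus: obstructions, trade-offs, and optimal algorithm design*, Automatica, 81 (2017).

[5] J. Wang, J. Ke and J.-F. Zhang, *Differentially private bipartite consensus over signed networks with time-varying noises*, IEEE Trans. Automat. Control, 69 (2024).

[6] E. Cyffers and A. Bellet, *Privacy amplification by decentralization*, AISTATS, 2022; arXiv:2012.05326.

[7] E. Cyffers, M. Even, A. Bellet and L. Massoulié, *Muffliato: peer-to-peer privacy amplification for decentralized optimization and averaging*, NeurIPS, 2022; arXiv:2206.05091.

[8] A. El Mrini, E. Cyffers and A. Bellet, *Privacy attacks in decentralized learning*, ICML, 2024; arXiv:2402.10001.

[9] A. Bellet, E. Cyffers, D. Frey, R. Gaudel, D. Lerévérend and F. Taïani, *Unified privacy guarantees for decentralized learning via matrix factorization*, arXiv:2510.17480.

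[10] A. Koskela and T. Kulkarni, *Differential privacy of decentralized learning: centralized rate conditions and nearly tight guarantees*, arXiv:2505.19969.

[11] V. Feldman, I. Mironov, K. Talwar and A. Thakurta, *Privacy amplification by iteration*, FOCS, 2018.

[12] M. Bun and T. Steinke, *Concentrated differential privacy: simplifications, extensions, and lower bounds*, Theory of Cryptography Conference, 2016.

[13] T. van Erven and P. Harremoës, *Rényi divergence and Kullback–Leibler divergence*, IEEE Trans. Inform. Theory, 60 (2014).

[14] P. Diaconis and L. Saloff-Coste, *Nash inequalities for finite Markov chains*, J. Theoret. Probab., 9 (1996).

[15] S. Demko, W. F. Moss and P. W. Smith, *Decay rates for inverses of band matrices*, Math. Comp., 43 (1984).

[16] J. von Neumann, *Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes*, Math. Nachr., 4 (1951).

[17] L. N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.

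[18] I. Győri and G. Ladas, *Oscillation Theory of Delay Differential Equations with Applications*, Oxford University Press, 1991.

[19] R. D. Driver, G. Ladas and P. N. Vlahos, *Asymptotic behavior of a linear delay difference equation*, Proc. Amer. Math. Soc., 115 (1992).
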